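# RANK-ONE CONDENSATION IN DIAGONAL EXPECTATION PROPAGATION: A CHI-SQUARE LAW IN PLACE OF EQUALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that fixed-point equalization in diagonal Expectation Propagation (EP) does not extend to unconstrained site precisions, for any undersampled right-orthogonally invariant (ROI) ensemble with a bounded, convergent spectrum. Our examples use a uniform pulse-amplitude (PAM) prior and a small noise variance $\sigma^2$. Suppose first that, unknown to the receiver, a fraction $t\sigma^2$ of the symbols are zero, where $t$ is a small constant. Then, at every global minimizer of the EP free energy, one eigenvalue carries almost the whole trace of the covariance. The interference term of the likelihood-site precisions is approximately distributed as its scalar-EP value times a $\chi_1^2$ variable. Most precisions have order $\sigma^{-2}$, but a fraction independent of $\sigma$ collapses to $O(\sigma^{-1})$. Second, under an exactly matched prior with a sufficiently large alphabet, exponentially many local minimizers behave in the same way. Both results hold with high probability as the dimension grows. They concern exact fixed points and make no claim about convergence of the iteration.

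*Index Terms*— Expectation Propagation, equalization, negative site precisions, condensation, right-orthogonally invariant matrices

## 1. INTRODUCTION

Diagonal Expectation Propagation (EP) assigns a separate precision to each coordinate [1]. Its fixed points are the stationary points of the adaptive TAP, or expectation-consistent, free energy [2, 3]. For large invariant sensing matrices, the likelihood-site precisions $\gamma_{2,i}$ are expected to become equal. This equalization is the usual justification for replacing diagonal EP by scalar EP or VAMP [4, 5].

Opper and Winther derived equalization by a disorder average in the non-glassy regime [2]. Local laws give it for diagonal matrices independent of the rotation [6]. Çakmak and Opper obtain it for site precisions of either sign under freeness and boundedness hypotheses, evaluating the average variance from a limiting spectral distribution [7]. Xiao, Chen and Slock state it at every fixed point, assuming that the prior-site precisions $\gamma_{1,i}$ lie in a compact subset of $(0,\infty)$ [8]. This assumption is restrictive. For binary symbols with cavity field $b_{2,i}$, one has $\gamma_{1,i}=\cosh^2(b_{2,i})-\gamma_{2,i}$. Gaussian cavities with a common precision above one therefore produce a positive fraction of negative sites.

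Here we ask whether the assumption can be removed, and show that it cannot. Selecting the fixed point of least free energy does not restore equalization under an arbitrarily small prior mismatch (Theorem 1). Using an exactly matched prior and keeping only local minimizers does not restore it either, for large PAM alphabets (Theorem 2). We also identify what replaces it. Let $\delta$ and $\kappa$ be the spectral mean and variance of $A^\top A$, and let the average marginal variance be about $t\sigma^2$. For small $t$, the scalar formula of [7] gives $\sigma^2\gamma_2\approx\delta-\kappa t$. At our fixed points, the empirical law is instead

$$\sigma^2\gamma_{2,i}\ \approx\ \delta-\kappa t\,Z^2,\qquad Z\sim\mathcal N(0,1),$$

with limits taken in the order $n\to\infty$, $\sigma\to0$, $t\to0$.

Unlike the works above, we impose neither independence nor regularity on the sites. The cause of the failure is a single covariance eigenvalue of order $n$, which a limiting spectral distribution does not register. The assumption of [8] excludes such an eigenvalue, so our results delimit that statement without contradicting it. Condensation of this general kind is familiar from spherical and vector spin glasses [9, 10]. We also borrow the net argument of [11] and Frieze's combination of a second moment with concentration [12].

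## 2. SYSTEM MODEL AND EP FREE ENERGY

The observations are

$$y=Ax+w,\qquad A\in\mathbb R^{m\times n},\qquad w\sim\mathcal N(0,\sigma^2I_m),$$

with $w$ independent of $A$. EP is run with the true $\sigma^2$ and with the uniform prior $p_0$ on $\mathcal X_K=\{\pm1,\pm3,\dots,\pm(K-1)\}$, where $K$ is even. Put $H=A^\top A$.

*Notations:* We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or operator norm, the Frobenius norm and the nuclear norm. $\mathcal W_2$ is the quadratic Wasserstein distance, and $\mathrm{Ent}$ is Shannon entropy. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, all other parameters being fixed.

**Definition 1 (EP fixed point).** *A fixed point consists of $b_1,b_2\in\mathbb R^n$ and real diagonal matrices $\Gamma_1,\Gamma_2$ with the following properties. The matrix $\Gamma_1+\sigma^{-2}H$ is positive definite. With*

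$$\Sigma=(\Gamma_1+\sigma^{-2}H)^{-1},\qquad \mu=\Sigma(b_1+\sigma^{-2}A^\top y),\qquad v_i=\Sigma_{ii},$$

*the law $q_i(x)\propto p_0(x)\exp(b_{2,i}x-\gamma_{2,i}x^2/2)$ has mean $\mu_i$ and variance $v_i$. Finally, $\gamma_{1,i}+\gamma_{2,i}=1/v_i$ and $b_{1,i}+b_{2,i}=\mu_i/v_i$.*

This is the definition of [8] in the natural parameters $b_j=\Gamma_jr_j$, with no sign constraint on the sites.

A *state* is a pair $(q,C)$, where $q_1,\dots,q_n$ are laws on $\mathcal X_K$ and $C\succ0$ has unit diagonal. We write $\mu_i,v_i$ for the mean and variance of $q_i$, and set

$$W=\mathrm{diag}(\sqrt{v_i}),\qquad \Sigma=WCW,\qquad a_i=\sqrt{v_i}/\sigma,\qquad \ell=-\log\det C.$$

If $\beta_j$ are the eigenvalues of $C$, then $\ell=\sum_j(\beta_j-1-\log\beta_j)$, a sum of nonnegative terms. Every fixed point defines a state. Up to a factor of two and an additive constant, the free energy of [2, 3] is

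$$F(q,C)=\sigma^{-2}\big(\|y-A\mu\|^2+\operatorname{tr}H\Sigma\big)+\ell-2\sum_i\mathrm{Ent}(q_i).\tag{1}$$

Since $F\to\infty$ as $C$ becomes singular, $F$ attains its minimum when $q$ ranges over any nonempty closed set.

**Lemma 1 (Exact identities).** *Every local minimizer of $F$ is the state of a fixed point. At any fixed point, with $h=\sigma^{-2}A^\top(y-A\mu)$,*

$$q_i(x)\propto\exp\big(h_ix-\tfrac12\gamma_{2,i}(x-\mu_i)^2\big),\qquad x\in\mathcal X_K.\tag{2}$$

*Moreover, for any real $\delta$, the quantities $N=H-\delta I$ and $\Delta_i=\delta-\sigma^2\gamma_{2,i}$ satisfy*

$$\Delta_i+N_{ii}\ge0,\qquad \Delta_i+N_{ii}+a_i^2\Delta_i^2=\sigma^{-2}(N\Sigma N)_{ii}.\tag{3}$$

*Proof.* For $a\in\mathbb R^n$ let
$$\psi(a)=\min_C\big[\operatorname{tr}\big(H\,\mathrm{diag}(a)\,C\,\mathrm{diag}(a)\big)-\log\det C\big].$$
The objective has a positive definite Hessian in $C$, so its minimizer is unique and smooth in $a$. At a local minimizer of $F$, therefore, $q$ locally minimizes
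$$\sigma^{-2}\|y-A\mu\|^2+\psi(\sqrt v/\sigma)-2\sum_i\mathrm{Ent}(q_i).$$
The function $\psi$ is smooth and even in each coordinate, so $|\partial_i\psi|=O(|a_i|)$ on bounded sets. Hence $\psi(\sqrt v/\sigma)$ is locally Lipschitz in $v\in[0,\infty)^n$. Entropy has infinite slope at the boundary of the simplex. Thus every $q_i$ has full support, and $v_i>0$.

For positive $v$,
$$\psi(\sqrt v/\sigma)=\min_{\Sigma\succ0,\ \Sigma_{ii}=v_i}\big[\sigma^{-2}\operatorname{tr}H\Sigma-\log\det\Sigma\big]+\sum_i\log v_i.$$
The optimizer satisfies $\Sigma^{-1}=\sigma^{-2}H+\Gamma_1$ for a diagonal multiplier $\Gamma_1$. The derivative in $v_i$ is $1/v_i-\gamma_{1,i}=:\gamma_{2,i}$. Stationarity in $q_i$ is then (2), and $b_1=\Gamma_1\mu-h$, $b_2=\Gamma_2\mu+h$ complete a fixed point. Conversely, Definition 1 forces these values of $b_1,b_2$, so (2) holds at every fixed point.

For (3), write $N=\sigma^2\Sigma^{-1}-E$ with $E=\mathrm{diag}(\sigma^2/v_i+\Delta_i)$. The inequality restates $(\Sigma^{-1})_{ii}\ge1/v_i$. The identity is the diagonal of $N\Sigma N=\sigma^2N-\sigma^2E+E\Sigma E$. □

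## 3. ASSUMPTIONS AND UNIFORM CONCENTRATION

We keep the sensing model of [8] and drop its condition on the sites. Because fixed points depend on $A$, our estimates must hold uniformly over states.

**Assumption 1 (ROI sensing).** *Let $m/n\to\delta\in(0,1)$ and $A=U[\mathrm{diag}(\sqrt{\lambda_j})\ \ 0]V^\top$, with $U$ orthogonal and $V$ Haar on $O(n)$. The $\lambda_j\in[0,\Lambda]$ are deterministic, their empirical law converges, and $m^{-1}\sum_j\lambda_j\to1$.*

Random spectra that are independent of $V$ and satisfy these conditions almost surely, with a fixed limit, are covered by conditioning. From now on,

$$N=H-\delta I,\qquad \kappa=\lim n^{-1}\operatorname{tr}N^2\ \ge\ \delta(1-\delta)>0.$$

Note that $\Lambda\ge1$ and $\|N\|\le\Lambda$.

**Proposition 1 (Uniform concentration).** *Let $\omega(\rho)=C_0\sqrt{\rho\log(1/\rho)}$, where $C_0$ is a large constant depending on $\Lambda$. For each fixed $\rho\in(0,1/2]$, the following hold w.h.p.*

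*(a) $\|N_{TT}\|\le\omega(\rho)$ for all $T$ with $|T|\le\rho n$.*

*(b) For all such $T$ and all orthonormal $z,z'$ supported on $T$, the empirical law of the rows of $\sqrt n\,N[z\ z']$ is within $\omega(\rho)$ of $\mathcal N(0,\kappa I_2)$ in $\mathcal W_2$.*

*(c) For small $\sigma$, we have $\|w\|\le\sigma\sqrt n$, and $A^\top w$ is within distance $\sigma^2\sqrt n$ of $[-\sqrt\sigma,\sqrt\sigma]^n$.*

*(d) For a constant $\zeta_K>0$, we have $\|Au\|\ge\zeta_K\|u\|$ for all $u\in\mathbb Z^n$ with $\|u\|_\infty\le2K$.*

*Proof.* The law of $H$ is unchanged if $V$ is Haar on $SO(n)$. On that group, an $L$-Lipschitz function in Frobenius norm deviates from its mean by more than $r$ with probability at most $2e^{-c_0nr^2/L^2}$, with $c_0>0$ universal [13, Ch. 5].

Fix $z,z'$ and put $Y=N[z\ z']$. Concentration gives $[z\ z']^\top Y\to0$ and $Y^\top Y\to\kappa I_2$ in probability. The law of $Y$ is invariant under rotations fixing $z$ and $z'$. Hence $Y$ can be coupled with a standard Gaussian $n\times2$ matrix $Z_n$ so that $\|Y-\sqrt{\kappa/n}\,Z_n\|_F\to0$ in probability, uniformly in the pair. Consequently $|z^\top Nz|$ and the distance in (b), both of which are bounded, have means tending to zero uniformly.

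Both statistics are $2\Lambda$-Lipschitz in $V$ and in $(z,z')$. The admissible pairs have a $\sqrt\rho$-net of size at most $(e/\rho)^{\rho n}(4/\sqrt\rho)^{2\rho n}$. A union bound proves (a) and (b).

Given $A$, each entry of $A^\top w$ is centered Gaussian with variance at most $\Lambda\sigma^2$. For small $\sigma$, the distance in (c) therefore has mean at most $\sigma^2\sqrt n/2$. It is $\sqrt\Lambda$-Lipschitz in $w$. Gaussian concentration and $\delta<1$ give (c).

For large $n$, at least $j=\lceil\delta n/(4\Lambda)\rceil$ eigenvalues of $H$ exceed $1/2$. For $\beta<1$, the squared projection of a uniform unit vector on a $j$-dimensional subspace is below $\beta j/n$ with probability at most $(e\beta)^{j/2}$ [14]. Choosing $\beta$ with $(4K+1)^n(e\beta)^{j/2}\to0$ proves (d). □

The next lemma shows that placing variance in the kernel of $A$ requires a large $\ell$.

**Lemma 2 (Energy bound).** *The following hold w.h.p., simultaneously for all $v\in[0,\infty)^n$ and all $C$.*

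*(a) Given $\alpha\in(0,1)$, there is $t_0>0$ such that $\ell\le t_0n$ implies $\operatorname{tr}H\Sigma\ge(1-\alpha)\delta\operatorname{tr}\Sigma$.*

*(b) Given $M>0$, there is $c_M>0$ such that $\ell\le Mn$ implies $\operatorname{tr}H\Sigma\ge c_M\operatorname{tr}\Sigma$.*

*Proof.* By scaling, take $\operatorname{tr}\Sigma=n$. Let $R=C^{1/2}$, so that $\operatorname{tr}H\Sigma=\|AWR\|_F^2$. Given a set $T$, split $W=W_1+W_2$ into its parts on and off $T$.

(a) Choose $\rho$ with $\omega(\rho)\le\alpha\delta/2$, and let $T=\{i:v_i>1/\rho\}$. Then $|T|\le\rho n$. Since $(\sqrt\beta-1)^2\le\beta-1-\log\beta$, we have $\|R-I\|_F^2\le\ell$. The matrices $WR$ and $Y=W_1R+W_2$ both have Frobenius norm $\sqrt n$, and they differ by at most $\sqrt{\ell/\rho}$ in that norm. As $\operatorname{tr}(W_2HW_1)=0$,
$$\|AY\|_F^2=\|AW_1R\|_F^2+\|AW_2\|_F^2+2\operatorname{tr}\big(W_2HW_1(R-I)\big).$$
By Proposition 1(a), the first two terms sum to at least $(\delta-\omega(\rho))n$. The last is at most $2\Lambda\sqrt{n\ell/\rho}$ in absolute value. Hence
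$$\operatorname{tr}H\Sigma\ge(\delta-\omega(\rho))n-4\Lambda\sqrt{n\ell/\rho},$$
which proves (a).

(b) Choose $\rho$ with $\omega(\rho)\le\delta/2$. Let $T$ index the $\lfloor\rho n\rfloor$ largest variances, and put $\theta=\delta/(16\Lambda)$. If $\min_Tv_i\le\theta$, then
$$\|AWR\|_F\ge\|AW_1R\|_F-\|AW_2R\|_F\ge\sqrt{\delta n/4}-\sqrt{\delta n/16}.$$
Otherwise, by interlacing, $WHW$ has at least $|T|$ eigenvalues no smaller than $\theta\delta/2$. Pick $\beta\in(0,1)$ with $\beta-1-\log\beta\ge2M/\rho$. At most $\rho n/2$ eigenvalues of $C$ lie below $\beta$. Orthogonal projections satisfy $\operatorname{tr}P_1P_2\ge\operatorname{rank}P_1+\operatorname{rank}P_2-n$, so
$$\operatorname{tr}(WHW\,C)\ge\tfrac12\beta\theta\delta\,(|T|-\rho n/2).\qquad\square$$

## 4. LOW-ENERGY STATES

We now construct fixed points near an integer vector that fits the data but has a few entries midway between symbols.

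Parameters are chosen in order: first $\alpha\in(0,1/100]$, then $t$ small, then $\sigma$ small, then $n$ large. Set

$$k=\lceil t\sigma^2n\rceil,\qquad \tau=\frac{\delta}{2\kappa t},\qquad g=e^{-(1+3\alpha)\tau}.$$

The symbol $o_\sigma(1)$ denotes a term bounded, for large $n$, by a quantity that vanishes with $\sigma$ at fixed $\alpha,t$. In Sections 4–6 we work on the events of Proposition 1(a)–(c), for finitely many $\rho$, and of Lemma 2(a). **All thresholds and error bounds in these sections are independent of $K$, $x$, the anchor and the state.**

An *anchor* is a vector $s\in\mathbb Z^n$ such that

$$\|s\|_\infty\le K-1,\qquad \|A(s-x)\|\le\sigma^2\sqrt n,\qquad S:=\{i:s_i\text{ even}\}\text{ has size }k.$$

Given an anchor and a state, define

$$d=\mu-s,\qquad D_i=\mathbb E_{q_i}(X-s_i)^2,\qquad D=\sum_iD_i,\qquad G=F-\sigma^{-2}\|y-As\|^2.$$

Then $D=\|d\|^2+\operatorname{tr}\Sigma$. Integrality gives $|d_i|\le D_i$ for all $i$, and $D_i\ge1$ on $S$. We call a state *low* if

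$$D\le\sigma^{7/4}n\qquad\text{and}\qquad G\le(\delta t-g)n.$$

**Lemma 3 (Reduced free energy).** *If $D\le\sigma^{7/4}n$, then*

$$G=\sigma^{-2}\big(\delta\|d\|^2+\operatorname{tr}H\Sigma\big)+\ell+o_\sigma(1)n.\tag{4}$$

*Every low state satisfies*

$$\ell\le tn,\qquad D\le k':=\frac{k}{1-\alpha},\qquad \sum_{i\notin S}D_i\le2\alpha k.\tag{5}$$

*Proof.* Expanding the square in (1) leaves three terms to bound.

First, Gibbs' inequality gives $\mathrm{Ent}(q_i)\le\beta D_i+\log\sum_{j\in\mathbb Z}e^{-\beta j^2}$. Taking $\beta=\log(1/\sigma)$ shows that the total entropy is $o_\sigma(1)n$.

Second, Proposition 1(c), the anchor condition and $\|d\|_1\le D$ give
$$\sigma^{-2}|(y-As)^\top Ad|\le\sigma^{-3/2}D+(1+\sqrt\Lambda)\sqrt{nD}=o_\sigma(1)n.$$

Third, the set $T=\{i:|d_i|>\sigma\}$ has size at most $\sigma^{3/4}n$, and $\|d_{T^c}\|^2\le\sigma D$. Therefore
$$\sigma^{-2}|d^\top Nd|\le\sigma^{-2}\big(\omega(\sigma^{3/4})+3\Lambda\sqrt\sigma\big)D=o_\sigma(1)n.$$
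This proves (4).

For a low state, (4) gives $\sigma^{-2}(\delta\|d\|^2+\operatorname{tr}H\Sigma)+\ell\le\delta tn$. Hence $\ell\le tn$, and Lemma 2(a) yields $(1-\alpha)D\le t\sigma^2n\le k$. The last claim follows from $\sum_SD_i\ge k$. □

The entries in $S$ cannot have small error, and on their own they cost about $\delta tn$. Correlating them along one direction lets other coordinates cancel part of this cost.

**Proposition 2 (Gain from correlation).** *For every anchor, some state has $D\le\sigma^{7/4}n$ and $G\le(\delta t-2g)n$. Consequently, $F$ has a local minimizer that is low.*

*Proof.* Let $\xi=N\mathbf 1_S/\sigma$. By Proposition 1(b), its empirical law is within $o_\sigma(1)$ of $\mathcal N(0,\kappa t)$. For small $t$,
$$\mathbb P\big(\kappa tZ^2\ge(1+\alpha)\delta\big)\ge2e^{-(1+2\alpha)\tau}.$$
We can therefore choose $B\subset S^c$ of size $\lceil e^{-(1+2\alpha)\tau}n\rceil$ on which $\xi_i^2\ge(1+\alpha)\delta$. Define $q$ and a vector $r$ as follows.

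- On $S$, let $q_i$ be uniform on $s_i\pm1$, and put $r_i=\sqrt{1-\sigma}$.
- On $B$, let $q_i$ have variance $\alpha\sigma^2/\delta$, with most of its mass on $s_i$ and the rest on one adjacent symbol. Put $r_i=-\operatorname{sign}(\xi_i)\sqrt{\alpha/(1+\alpha)}$.
- Elsewhere, let $q_i$ be the point mass at $s_i$, and put $r_i=0$.

Take $C=rr^\top+\mathrm{diag}(1-r_i^2)$. Then $D=O(\sigma^2n)$, $\|d\|^2=O(\sigma^4n)$, and
$$\ell\le k\log(1/\sigma)+|B|\log(1+\alpha).$$
Splitting the trace into its $SS$, $BB$ and cross blocks gives
$$\sigma^{-2}\operatorname{tr}H\Sigma\le\delta tn+|B|\Big(\alpha+\frac\alpha\delta\|N_{BB}\|-2\alpha\Big)+o_\sigma(1)n.$$
We have $\log(1+\alpha)-\alpha\le-\alpha^2/3$, and $\|N_{BB}\|\le\omega(2e^{-\tau})$ vanishes with $t$. By (4),
$$G\le\delta tn-\tfrac14\alpha^2|B|+o_\sigma(1)n\le(\delta t-2g)n.$$

A minimizer of $F$ subject to $D\le\sigma^{7/4}n$ is thus low. By (5) the constraint is inactive there, so it is a local minimizer of $F$. □

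## 5. RANK-ONE CONDENSATION

Proposition 2 obtains its gain from one direction. We next show that spreading the variance over several directions cannot give as much.

Let $\Sigma_S$ be the block $\Sigma_{SS}$ padded with zeros, and define

$$\nu_i=\sigma^{-1}\sqrt{(N\Sigma_SN)_{ii}},\qquad \phi_i=\big(\nu_i-(1-2\alpha)\sqrt\delta\big)_+.$$

**Proposition 3 (Rank-one covariance).** *Every low state satisfies*

$$\sum_{i\notin S}\big(2a_i\phi_i-\alpha\delta a_i^2\big)\ge gn/2.\tag{6}$$

*Moreover, some unit vector $z$ supported on $S$ satisfies*

$$z^\top\Sigma z\ge(1-9\alpha)k',\qquad \|\Sigma-kzz^\top\|_*\le8\sqrt\alpha\,k.\tag{7}$$

*Proof.* We bound the terms of (4) from below. Proposition 1(a), (5) and $\sum_SD_i\ge k$ give
$$\sigma^{-2}\big(\delta\|d\|^2+\operatorname{tr}H\Sigma_S\big)\ge\delta tn-o_\sigma(1)n.$$
Apply Lemma 2(a) with the same $C$ and with the variances on $S$ set to zero. It shows that the $S^cS^c$ block contributes at least $(1-\alpha)\delta\sum_{i\notin S}a_i^2$.

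Let $R_i$ be the columns of $C^{1/2}$, which are unit vectors. Let $P$ project onto the span of $\{R_j:j\in S\}$, and put $r_i=\|PR_i\|\le1$. The vector $\sum_{j\in S}N_{ij}a_jR_j$ lies in this span and has norm $\nu_i$. The cross blocks therefore contribute
$$2\sum_{i\notin S}a_i\Big\langle R_i,\sum_{j\in S}N_{ij}a_jR_j\Big\rangle\ge-2\sum_{i\notin S}a_ir_i\nu_i.$$
The sum $\sum_ir_i^2=\operatorname{tr}PC$ is at most the sum of the $k$ largest eigenvalues of $C$. Applying $\beta-1-\log\beta\ge(1-\alpha)\beta-\log(1/\alpha)$ to those eigenvalues gives
$$\ell\ge(1-\alpha)\sum_ir_i^2-k\log(1/\alpha).$$
Together, these bounds yield
$$G\ge\delta tn+\sum_{i\notin S}\Big[(1-\alpha)(\delta a_i^2+r_i^2)-2a_ir_i\nu_i\Big]-o_\sigma(1)n.$$
Since $\delta a_i^2+r_i^2\ge2\sqrt\delta\,a_ir_i$ and $r_i\le1$, each bracket is at least $\alpha\delta a_i^2-2a_i\phi_i$. This proves (6). Maximizing each summand of (6) over $a_i$ gives

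$$n^{-1}\sum_i\phi_i^2\ge\alpha\delta g/2.\tag{8}$$

Suppose now that $\|\Sigma_S\|\le\theta k'$, where $\theta=1-9\alpha$. For $b\ge0$, the map $u\mapsto(\sqrt u-b)_+^2$ is convex and nondecreasing. Hence $\sum_i\phi_i^2$ is a convex, monotone function of $\Sigma_S$.

The eigenvalue vector of $\Sigma_{SS}$ lies in the polytope $\{0\le\beta_j\le\theta k',\ \sum_j\beta_j\le k'\}$. Since $\theta>1/2$, its vertices have at most two nonzero entries. Thus $\sum_i\phi_i^2$ is at most its value at $\theta k'(zz^\top+z'z'^\top)$, for some orthonormal pair supported on $S$. Proposition 1(b) then gives
$$n^{-1}\sum_i\phi_i^2\le\mathbb E\big(\sqrt{\mathcal E}-b\big)_+^2+o_\sigma(1),\qquad b=(1-2\alpha)\sqrt\delta,$$
where $\mathcal E$ is exponential with mean $\bar e=2\theta\kappa t/(1-\alpha)\le1$. The expectation is at most $\mathbb E(\mathcal E-b^2)_+=\bar e\,e^{-b^2/\bar e}$, and
$$\frac{b^2}{\bar e}\ge\frac{1-5\alpha}{1-9\alpha}\,\tau\ge(1+4\alpha)\tau.$$
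For small $t$, and then small $\sigma$, this contradicts (8).

The top eigenvector $z$ of $\Sigma_S$ therefore satisfies the first part of (7). Decompose $\Sigma$ along $z$ and $z^\perp$, and recall that $\operatorname{tr}\Sigma\le k'$. The $z^\perp$ block has trace at most $9\alpha k'$. By positive semidefiniteness, the two cross blocks have total nuclear norm at most $6\sqrt\alpha\,k'$. Also $|z^\top\Sigma z-k|\le9\alpha k'$. These three bounds sum to at most $8\sqrt\alpha\,k$. □

## 6. CHI-SQUARE LAW

With $\Sigma$ nearly of rank one, the quadratic form in (3) has essentially one degree of freedom. This determines the distribution of the precisions.

**Definition 2 (Condensed fixed point).** *Let $c=e^{-(1+\varepsilon)\tau}$. A fixed point is $(t,\varepsilon)$-condensed if:*

*(i) $(1-\varepsilon)k\le\|\Sigma\|\le\operatorname{tr}\Sigma\le(1+\varepsilon)k$;*

*(ii) for $Z\sim\mathcal N(0,1)$,*
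$$\sup_{u\in\mathbb R}\Big|\frac1n\#\Big\{i:\frac{\delta-\sigma^2\gamma_{2,i}}{\kappa t}\le u\Big\}-\mathbb P(Z^2\le u)\Big|\le\varepsilon;$$

*(iii) at least $cn$ coordinates satisfy $|\gamma_{2,i}|\le1/(c\sigma)$.*

For small $\sigma$, property (ii) implies that no number, even a data-dependent one, is within distance one of more than $3\varepsilon n$ of the precisions. For $\varepsilon<1/4$ and small $t$, it also implies that at least half of them exceed $\delta/(2\sigma^2)$. The constant $c$ in (iii) does not depend on $\sigma$.

**Proposition 4 (Law of $\Gamma_2$).** *Given $\varepsilon>0$, let $\alpha\le\varepsilon/9$ be sufficiently small. Then every fixed point whose state is low is $(t,\varepsilon)$-condensed.*

*Proof.* Property (i) follows from (5) and (7).

For (ii), put $\eta_i=\sigma^{-2}(N\Sigma N)_{ii}$ and $Y=\sqrt{n/\kappa}\,Nz$. The absolute diagonal entries of a matrix sum to at most its nuclear norm. Thus (7) gives
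$$\frac1n\sum_i\Big|\frac{\eta_i}{\kappa t}-Y_i^2\Big|\le\frac{9\Lambda^2\sqrt\alpha}{\kappa}.$$
By (5), the averages of $a_i^2$ and $\eta_i$ are $O(t)$. Both quantities are therefore at most $\sqrt t$ outside a fraction $O(\sqrt t)$ of the indices. On the remaining indices, (3) gives $|\Delta_i|\le\sqrt t+|N_{ii}|$, and then
$$|\Delta_i-\eta_i|\le|N_{ii}|+a_i^2\Delta_i^2\le2t^{3/2},$$
because $\max_i|N_{ii}|=o_\sigma(1)$. By Markov's inequality,
$$\Big|\frac{\Delta_i}{\kappa t}-Y_i^2\Big|\le\alpha^{1/4}+\frac{2\sqrt t}{\kappa}$$
outside a fraction $O(\alpha^{1/4}+\sqrt t)$, with constants depending only on the ensemble. By Proposition 1(b), the empirical law of $Y$ is within $o_\sigma(1)$ of $\mathcal N(0,1)$. Uniform continuity of the distribution function of $Z^2$ proves (ii).

For (iii), let $p=e^{-(1+4\alpha)\tau}$ and $T=\{i\notin S:a_i>p\}$. Suppose that $|T|\le pn$. Since $|T\cup S|\le2pn$ and $\operatorname{tr}\Sigma\le\sigma^2n$,
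$$\sum_{i\in T}\nu_i^2\le\omega(2p)^2n,\qquad \sum_i\nu_i^2\le\Lambda^2n.$$
The left side of (6) is then at most $\big(\omega(2p)^2/(\alpha\delta)+2\Lambda p\big)n$. For small $t$ this is less than $gn/2$, a contradiction. Hence $|T|>pn$.

Next, $\|y-As\|\le2\sigma\sqrt n$ and $D\le\sigma^2n$ give $\|h\|\le3\Lambda\sqrt n/\sigma$. Put $L=6\Lambda/\sqrt p$. At most $pn/4$ indices have $|h_i|>L/\sigma$, and at most $\sigma n$ have $D_i>\sigma$. Thus at least $pn/2$ indices outside $S$ satisfy
$$v_i>p^2\sigma^2,\qquad |h_i|\le L/\sigma,\qquad |d_i|\le D_i\le\sigma.$$
Fix such an index. For even $j\ne0$ with $s_i+j\in\mathcal X_K$, equation (2) gives
$$\log\frac{q_i(s_i+j)}{q_i(s_i)}=h_ij-\frac{\gamma_{2,i}}2(j^2-2jd_i).$$
Here $j^2-2jd_i\ge j^2/2$ and $|h_ij|\le Lj^2/(2\sigma)$.

If $\gamma_{2,i}\ge4L/\sigma$, then $v_i\le\sum_{j\ne0}j^2e^{-Lj^2/(2\sigma)}<p^2\sigma^2$, which is impossible. If $\gamma_{2,i}\le-4L/\sigma$, an adjacent symbol is at least as likely as $s_i$. Then $D_i\ge2$, which is also impossible. So $|\gamma_{2,i}|<4L/\sigma$. For small $t$ we have $p/2\ge c$ and $4L\le1/c$, which proves (iii). □

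## 7. MAIN THEOREMS

It remains to supply anchors. In our first setting the transmitted signal is itself an anchor, and every state of nearly minimal free energy is low.

**Theorem 1 (Global minimizers do not equalize).** *Under Assumption 1, for every $\varepsilon\in(0,1/4)$ there is $t_0>0$ with the following property. Fix $t\in(0,t_0]$, an even $K\ge2$, and $0<\sigma\le\sigma_0(\varepsilon,t,K)$. Then w.h.p., for every $x$ with $\lceil t\sigma^2n\rceil$ zero entries and all other entries in $\mathcal X_K$, every fixed point with*

$$F\le\min F+cn$$

*is $(t,\varepsilon)$-condensed. In particular, every global minimizer of $F$ is a condensed fixed point.*

*Proof.* Choose $\alpha$ as in Proposition 4, and take the anchor $s=x$. Since $c\le g$, Proposition 2 shows that the state in question has $G\le(\delta t-g)n$. It remains to bound $D$.

We have $F=G+\|w\|^2/\sigma^2\le2n$. Each of $\sigma^{-2}\|y-A\mu\|^2$, $\sigma^{-2}\operatorname{tr}H\Sigma$ and $\ell$ is therefore at most $Mn$, where $M=2+2\log K$. Lemma 2(b) gives $\operatorname{tr}\Sigma\le M\sigma^2n/c_M$. Also $\|Ad\|\le(1+\sqrt M)\sigma\sqrt n$.

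Draw $X$ from the product of the $q_i$. By Proposition 1(d),
$$\zeta_K^2D\le\mathbb E\|A(X-s)\|^2\le\|Ad\|^2+\Lambda\operatorname{tr}\Sigma=O_K(\sigma^2n).$$
For small $\sigma$ the state is thus low, and Proposition 4 applies. The last claim follows from Lemma 1. □

Under a matched prior the signal has no even entries. We obtain anchors by adding integer vectors that lie almost in the kernel of $A$.

**Lemma 4 (Near-kernel vectors of given parity).** *For every $\eta>0$ there is $M<\infty$ with the following property. For deterministic $S\subset\{1,\dots,n\}$, with probability $1-o(1)$ uniformly in $S$, some $u\in\mathbb Z^n$ is odd exactly on $S$ and satisfies*
$$\|u\|_4^4\le4M^4n,\qquad \|Au\|\le\eta\sqrt n.$$

*Proof.* Realize the span of the first $m$ columns of $V$ as the row space of a standard Gaussian $m\times n$ matrix $\tilde A$. Its least singular value is at least $\frac12(1-\sqrt\delta)\sqrt n$ w.h.p. [15]. It therefore suffices to achieve $\|\tilde Au\|\le\eta'n$ for an arbitrary fixed $\eta'>0$.

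Let $Z\sim\mathcal N(0,I_n)$, and round each $MZ_i$ to the nearest integer $u_i$ of the required parity. For large $M$, w.h.p.,
$$(M-2)\sqrt n\le\|u\|\le(M+2)\sqrt n,\qquad \|u\|_4^4\le4M^4n.$$
Let $\pi$ be the law of $u$ conditioned on this event. Let $\vartheta$ be the angle between two independent samples from $\pi$. Fix $\delta'\in(\delta,1)$ and put $\zeta=M^{-1/\delta'}$. We claim that, for large $M$,

$$\mathbb P(\sin\vartheta\le b)\le e^{o(n)}b^{\delta n}\qquad\text{uniformly for }\zeta\le b\le1.\tag{9}$$

Before conditioning, the products $u_iu_i'/M^2$ are independent and centered, with variance at most $(1+1/M)^4$. They have an exponential moment bounded uniformly in $M$. For small $r$, Chernoff's bound gives
$$\mathbb P(|\cos\vartheta|\ge r)\le3\exp\big[-\tfrac12nr^2\big(1-O(r+1/M)\big)\big].$$
Since $\delta<1$, this proves (9) for $b\ge b_0$, where $b_0<1$ depends only on $\delta$.

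For $b\le b_0$, note that rounding turns each vector by an angle of at most $2/M$. The angle between independent Gaussian vectors has density at most $\sqrt n\sin^{n-2}$. The probability in (9) is therefore $O(\sqrt n)(b+4/M)^{n-2}$. For large $M$,
$$b^\delta-b\ge(1-b_0^{1-\delta})\zeta^\delta\ge4/M,$$
which completes the proof of (9).

Now define
$$\Omega=(1+\zeta^{-2})^{m/2}\int\exp\Big(-\frac{\|\tilde Au\|^2}{2\zeta^2\|u\|^2}\Big)\,d\pi(u).$$
Gaussian integration gives $\mathbb E\Omega=1$ and
$$\mathbb E\Omega^2=\mathbb E\Big(1-\frac{\cos^2\vartheta}{(1+\zeta^2)^2}\Big)^{-m/2}\le\mathbb E\max(\sin\vartheta,\zeta)^{-m}\le e^{o(n)},$$
where the last step integrates (9). By the Paley–Zygmund inequality, $\Omega\ge1/2$ with probability at least $e^{-o(n)}$. On that event,
$$f(\tilde A):=\min_{u\in\operatorname{supp}\pi}\|\tilde Au\|\le2M\zeta\sqrt{\log(1+\zeta^{-2})}\;n\le\eta'n/2,$$
provided $M$ is large.

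The function $f$ is $2M\sqrt n$-Lipschitz. It thus deviates from its mean by more than $\eta'n/4$ with exponentially small probability. This forces $\mathbb Ef\le3\eta'n/4$ for large $n$, and then $f\le\eta'n$ w.h.p. All estimates are uniform in $S$. □

**Theorem 2 (A matched prior does not force equalization).** *Under Assumption 1, let $\varepsilon$ and $t$ be as in Theorem 1. Fix $0<\sigma\le\sigma_1(\varepsilon,t)$ and an even $K\ge K_0(\sigma)$. Let $x$ have i.i.d. entries with law $p_0$, independent of $(A,w)$. Then w.h.p. diagonal EP has at least $2^{t\sigma^2n}$ fixed points that are $(t,\varepsilon)$-condensed local minimizers of $F$.*

*Proof.* Take $S$ of size $k$, and take $u$ from Lemma 4 with $\eta=\sigma^2/2$. Then $x+u$ is even exactly on $S$. Move each entry outside $[-(K-1),K-1]$ to the nearest integer of the same parity inside that interval, and call the result $s$.

An entry moves by at most $2|u_i|$. It moves only if $|u_i|>\sqrt K$ or $|x_i|\ge K-1-\sqrt K$. On a high-probability event depending only on $x$, the fraction of such entries is at most $\beta_K=4M^4/K^2+3/\sqrt K$. By Cauchy–Schwarz,
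$$\|s-x-u\|^2\le8M^2\sqrt{\beta_K}\,n.$$
For large $K$, therefore, $s$ is an anchor. Propositions 2 and 4, whose thresholds do not depend on $K$, and Lemma 1 give a low local minimizer that is a condensed fixed point.

To count these, choose greedily a family of $k$-sets with $|S\setminus\tilde S|\ge k/2$ for distinct members. For small $\sigma$, its size is at least
$$\binom nk\Big/\Big(2^k\sum_{j\le k/2}\binom nj\Big)\ge\Big(\frac{n}{8ek}\Big)^{k/2}\ge2^{k+1}.$$
By Markov's inequality, w.h.p. Lemma 4 succeeds for at least half of its members.

No state is low for anchors from two different members. Indeed, for a state low with respect to $S$, (5) and (7) give
$$\sum_{i\in S\setminus\tilde S}v_i\ge\operatorname{tr}\Sigma_S-\big(D-|S\setminus\tilde S|\big)\ge\big(\tfrac12-11\alpha\big)k>2\alpha k.$$
This violates the last bound of (5) for $\tilde S$. The resulting $2^k$ fixed points are thus distinct. □

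The two theorems rule out different extensions of the equalization statement. In Theorem 1, the prior is wrong on an arbitrarily small fraction of the entries, yet any equalized fixed point lies at least $cn$ above the minimum of $F$. Theorem 2 has no mismatch. Its fixed points are only shown to be local minimizers, and an equalized fixed point may coexist with them.

## 8. CONCLUSION

For every ROI ensemble in Assumption 1, equalization at all fixed points needs a restriction beyond positive definiteness of the covariance. With PAM priors at low noise, a small set of ambiguous symbols can drive the covariance to nearly rank one, and the likelihood-site precisions then approximately follow a chi-square law. This happens at the global minimum under slight mismatch, and at exponentially many local minima under a matched prior with a large alphabet. We leave open whether a global minimizer can condense under a matched prior, and whether damped EP iterations reach these fixed points.
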